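# The Cost of Relabeling a Quantum Agnostic Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical learner can add noise to a label, or discard a label, for free. We determine what such operations cost on quantum agnostic examples with uniform marginal over $N=2^n$ instances. Fix any continuous transformation of the conditional label distribution and an error $\varepsilon$. Let $k$ be the least degree of a polynomial that maps the old label amplitudes to within $\varepsilon$ of the new ones. If $k\ge2$ and $\varepsilon$ is not a point where $k$ jumps, one transformed example costs $\Theta(N^{1-1/k})$ copies of the original, or $\Theta(N^{(2^{k-1}-1)/(2^k-1)})$ queries to a unitary that prepares it and its inverse. The bounds are unconditional, and a parallel theorem holds when only a classical sample is required. Consequently, the random relabeling used in agnostic boosting takes $N^{1/2-\varepsilon^{\Theta(1)}}$ queries, and so does sampling the Bayes label of a random instance. Deleting one of three independent labels takes $\Theta(N^{1/3})$ queries, although deleting two takes $O(1)$. We also show that examples with two labels per instance suffice to learn decision trees agnostically in polynomial time.

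## 1 Introduction

Quantum examples can replace membership queries (MQ) in several learning algorithms under the uniform distribution [BJ99]. In the agnostic setting, the Quantum Agnostic Example (QAEX) oracle [AdW18] supplies the state $\sum_{x,y}\sqrt{\mathcal D(x,y)}\,|x,y\rangle$, where the label $y$ may be random given $x$.

Chatterjee, SAPV and Bera [CSB22] proposed a decision tree learner for this oracle that modifies labels in two ways. Its booster follows Kalai and Kanade [KK09] and flips labels at random. Its weak learner replaces each label, in superposition, by the prediction of the Bayes optimal classifier.

**The difficulty with relabeling.** Flipping a label is linear in probabilities, but a quantum example stores their square roots. One can flip the label using a coin qubit, as in [CSB22]. The coin then stays entangled with the example, so the result is not the QAEX state of the relabeled distribution. Computing the Bayes label seems to need several labels of one instance, which a learner without MQ cannot request. Both operations are cases of one problem.

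> **Question:** Given quantum examples of a distribution, how many does it take to produce one quantum example with differently distributed labels?

| Task | Degree | Copies | Queries |
|---|---|---|---|
| Any task, deterministic input labels | $\le1$ | $O(1)$ | $O(1)$ |
| One label to two | $2$ | $\Theta(N^{1/2})$ | $\Theta(N^{1/3})$ |
| One label to three | $3$ | $\Theta(N^{2/3})$ | $\Theta(N^{3/7})$ |
| Three labels to two | $2$ | $\Theta(N^{1/2})$ | $\Theta(N^{1/3})$ |
| Three labels to one | $1$ | $O(1)$ | $O(1)$ |
| Random relabeling | $\Theta(\log\frac1\varepsilon)$ | $N^{1-\Theta(1/\log(1/\varepsilon))}$ | $N^{1/2-\varepsilon^{\Theta(1)}}$ |
| Sampling a Bayes label, fixed margin | $\Theta(\log\frac1\varepsilon)$ | $N^{1-\Theta(1/\log(1/\varepsilon))}$ | $N^{1/2-\varepsilon^{\Theta(1)}}$ |

*Table 1: The cost of one output, for a sufficiently small fixed error $\varepsilon$ and $N\to\infty$. Multiple labels are independent given the instance.*

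### 1.1 Our Contributions and Technical Overview

We answer the question for all continuous transformations, in both standard access models. Let $\Delta_k$ be the best uniform error with which a degree-$k$ polynomial maps the old label amplitudes to the new ones, and put
$$q_k=\frac{2^{k-1}-1}{2^k-1}=\frac12-\frac1{2(2^k-1)} .$$

**Theorem 1.** *If $k\ge2$ and $\Delta_k<\varepsilon<\Delta_{k-1}$, preparing one transformed example with error $\varepsilon$ takes $\Theta(N^{1-1/k})$ copies, or $\Theta(N^{q_k})$ queries. If $\varepsilon>\Delta_1$, it takes $O(1)$ of either.*

Thus the best achievable error is a step function of the exponent of the budget, and the heights of the steps are exactly $\Delta_1,\Delta_2,\dots$. In particular, $o(N^{1/3})$ queries achieve asymptotically no better error than a large constant number of copies.

#### 1.1.1 Coherent collisions

If $k$ examples share an instance, their labels hold all degree-$k$ monomials in that instance's amplitudes. In Section 3 we create such a collision without learning where it occurs. One linear map on the labels then evaluates the polynomial.

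#### 1.1.2 A matching lower bound

An algorithm need not output a collision, so known collision lower bounds do not directly apply. In Section 4 we draw each instance's label distribution from a prior that is dual to the best polynomial approximation. We then track the degree of the algorithm's state in each instance separately. Raising any instance to degree $k$ costs as much as finding a $k$-collision, and without doing so the algorithm cannot beat $\Delta_{k-1}$.

### 1.2 Related Work

**Quantum agnostic learning.** Caro et al. [CHINS23] observed that Fourier sampling is not known to work for QAEX states with random labels, and introduced a mixed-state oracle for which it does. Arunachalam et al. [ADGO25] gave agnostic boosting for phase states, with fidelity as the objective. We study the cost of converting between example states.

**Nonlinear maps of amplitudes.** The methods of [GMF21, RR23] apply polynomials to a block-encoding of the amplitudes. At our amplitude scale of $N^{-1/2}$ they use on the order of $\sqrt N$ queries. Entrywise products of states were studied in [HCSS23].

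The closest work is by Bhateja, Esmaili and Mantri [BEM26]. Alongside tight lower bounds for quantum sampling, they prepare the entrywise product of two flat states with $O(N^{1/3})$ queries, by amplifying onto coherently stored copies. For $k=2$ our merging step is essentially theirs, and we claim no novelty for the exponent $1/3$. Our contribution is the full hierarchy of exponents, with matching lower bounds and exact error thresholds for every transformation. The difficulty of removing unwanted registers is also familiar from index erasure [AMRR11].

**Multi-collisions.** Finding a $k$-collision in a random function takes $\Theta(N^{q_k})$ queries [LZ19]; see also [BHT98, HSTX19]. We use the list sizes of those algorithms. Our lower bound adapts Zhandry's compressed oracle [Zha19], with polynomial degrees in place of recorded values, and follows the level-by-level plan of [LZ19]. Expected database sizes appear in other compressed oracle arguments, such as [HHL26].

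## 2 Notation and Preliminaries

**Encodings.** Let $X=\{0,1\}^n$ and $N=2^n$. A compact metric space $\Theta$ indexes the possible conditional label distributions. An *encoding* is a continuous map $v:\Theta\to\mathbb R^d$ whose values are nonnegative unit vectors. Under $\phi\in\Theta$, label $a$ has probability $v_a(\phi)^2$. For $\theta\in\Theta^X$ and any vector-valued function $f$ on $\Theta$, write
$$|\psi_f\rangle=\frac1{\sqrt N}\sum_{x\in X}|x\rangle|f(\theta_x)\rangle .$$
We fix a source encoding $v$ with $d$ labels and a target encoding $u$ with $d'$ labels. The tuple $\theta$ is unknown. Asymptotic statements are for $N\to\infty$, and constants may depend on $u,v,k,\varepsilon$.

**Access models.** In the *copy model* the algorithm receives copies of $|\psi_v\rangle$. In the *query model* it calls controlled $U$ and $U^\dagger$. Here $U$ acts on the example registers and one ancilla qubit, and $U|0\rangle=|\psi_v\rangle|0\rangle$. Cost and error are worst-case over $\theta$ and over such $U$.

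**Tasks.** To *prepare* $u$ with error $\varepsilon\in(0,1)$ is to output a state $\rho$ with $\langle\psi_u|\rho|\psi_u\rangle\ge1-\varepsilon^2$. To *sample* $u$ with error $\varepsilon$ is to output a classical pair $(x,b)$ whose law $\pi$ satisfies
$$F:=\frac1{\sqrt N}\sum_{x,b}u_b(\theta_x)\sqrt{\pi(x,b)}\ \ge\ \sqrt{1-\varepsilon^2}.$$
A sampling lower bound also applies to preparing the target with entangled garbage, since one can measure the output.

**Approximation errors.** Let $\mathcal P_k$ be the space of functions on $\Theta$ that are real polynomials of degree at most $k$ in $v_1,\dots,v_d$. Let $\mathcal S_k$ be the cone of finite sums of squares of elements of $\mathcal P_k$. With square roots taken entrywise, define
$$\Delta_k=\inf_{P\in\mathcal P_k^{d'}}\max_{\phi}\|u(\phi)-P(\phi)\|,\qquad 
\Gamma_k=\inf_{S\in\mathcal S_k^{d'}}\max_{\phi}\big\|u(\phi)-\sqrt{S(\phi)}\big\| .$$

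**Useful tools.**

**Lemma 1 (Exact amplification [BHMT02]).** *Let $\Pi$ be a projector and $A$ a unitary, and suppose $p=\|\Pi A|0\rangle\|^2>0$ is known. A circuit depending only on $p$ prepares exactly $\Pi A|0\rangle/\sqrt p$, with $O(1/\sqrt p)$ calls to $A$, $A^\dagger$ and the controlled reflection about $\Pi$.*

**Lemma 2 (Minimax [Sio58]).** *Let $M$ be a compact convex set and $K$ a convex set, each in a topological vector space. If $g(\mu,P)$ is continuous and concave in $\mu\in M$, and continuous and convex in $P\in K$, then $\max_\mu\inf_P g=\inf_P\max_\mu g$.*

## 3 Relabeling by Coherent Collisions

To obtain monomials of degree below $k$, we use a *padded* encoding $\hat v=(\kappa,v)/\sqrt{1+\kappa^2}$, where $\kappa>0$ is the same at all instances. Every vector $P$ of elements of $\mathcal P_k$ can be written as $P=A_\kappa\hat v^{\otimes k}$ for a linear map $A_\kappa$.

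A *block of height $h$* is an instance register together with $h$ padded label registers. For $1\le j\le k$ put
$$e_j=\frac{2^{k-j}-1}{2^k-1},\qquad L_j=\lceil N^{e_j}\rceil,\qquad M_j=L_j+\dots+L_k .$$
These exponents satisfy
$$e_1=q_k,\qquad e_k=0,\qquad e_j=q_k+\tfrac12(e_{j-1}-1).\tag{1}$$

> **Algorithm 1: One relabeling trial**
>
> **Input:** access to $|\psi_v\rangle$, and a polynomial map $P$ of degree at most $k$.
>
> 1. *In the copy model,* take $\lceil N^{1-1/k}\rceil$ padded examples. Measure only which instances are equal, and merge equal ones into blocks. Abort if no block has height $k$.
> 2. *In the query model,* take $M_1$ padded examples. Measure only whether their instances are distinct, and abort if not. For $j=2,\dots,k$, repeat the following $M_j$ times:
>    - Amplify a fresh padded example onto the instances held by blocks of height $j-1$.
>    - Measure which block it matches, and merge it into that block.
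> 3. Keep one block of height $k$. Apply $A_\kappa/\|A_\kappa\|$ to its labels by postselection, and abort on failure.

**Theorem 2 (Upper bound).** *Let $k\ge1$. If $\varepsilon>\Delta_k$, then $u$ can be prepared with error $\varepsilon$ using $O(N^{1-1/k})$ copies, or $O(N^{q_k})$ queries. If $\varepsilon>\Gamma_k$, the same bounds hold for sampling.*

*Proof sketch.* The equality measurements are symmetric under permutations of $X$, so the block we keep is close to $|\psi_{\hat v^{\otimes k}}\rangle$. The last step turns it into the normalization of $|\psi_P\rangle$. Each trial succeeds with constant probability, and by (1) each stage of Step 2 costs $O(N^{q_k})$. The full proof is in Appendix A. ∎

## 4 Optimality of the Algorithm

**Theorem 3 (Lower bound).** *Let $k\ge2$. If $\varepsilon<\Delta_{k-1}$, preparing $u$ with error $\varepsilon$ requires $\Omega(N^{1-1/k})$ copies in the copy model and $\Omega(N^{q_k})$ queries in the query model. If $\varepsilon<\Gamma_{k-1}$, the same bounds hold for sampling.*

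*Proof sketch.* Let $C_j$ count the instances in which the algorithm's state has degree at least $j$. One query changes $\langle C_j\rangle$ by $O(\sqrt{(\langle C_{j-1}\rangle+1)/N})$. By (1), the counter $C_k$ is therefore almost always zero after a small multiple of $N^{q_k}$ queries.

Under the hard prior, the part of $u$ orthogonal to $\mathcal P_{k-1}$ has norm at least $\Delta_{k-1}$. After $T$ calls, the component of the state with $C_k=0$ has overlap only $O(\sqrt{(T+1)/N})$ with this part. The full proof is in Appendix B. ∎

Theorems 2 and 3 together give Theorem 1.

## 5 Consequences for Quantum Agnostic Learning

A binary label with conditional mean $\phi\in[-1,1]$ has the encoding
$$\beta(\phi)=\Big(\sqrt{(1+\phi)/2},\ \sqrt{(1-\phi)/2}\Big),$$
and $|\psi_\beta\rangle$ is the QAEX state. For deterministic labels we have $\Theta=\{\pm1\}$, so every target is linear in $\beta$ and costs $O(1)$. Random labels behave very differently. The proofs for this section are in Appendices C and D.

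### 5.1 Random Relabeling

Fix weights $w_{+},w_{-}\in(0,1]$, not both $1$. Keep a label $y$ with probability $(1+w_y)/2$ and flip it otherwise. Equal weights give random classification noise. Setting one weight to $1$ gives the conservative relabeling of [KK09] for a constant hypothesis.

**Corollary 4.** *Let $\Theta=[-1,1]$ and $v=\beta$, and let $u$ encode the relabeled distribution. Then every $\Delta_k$ is positive and $\Delta_k=2^{-\Theta(k)}$. For sufficiently small fixed $\varepsilon$, one relabeled example therefore costs $N^{1-\Theta(1/\log(1/\varepsilon))}$ copies, or $N^{1/2-\varepsilon^{\Theta(1)}}$ queries.*

### 5.2 The Bayes Optimal Predictor

**Corollary 5.** *Fix $\gamma\in(0,1)$. Let $\Theta=\{\phi:\gamma\le|\phi|\le1\}$ and $v=\beta$, and let $u$ encode the deterministic label $\operatorname{sign}\phi$. Then every $\Gamma_k$ is positive and $\Gamma_k=2^{-\Theta(k)}$. Sampling one uniform instance with its Bayes label has the costs stated in Corollary 4.*

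The operator $O_h$ in Algorithm 2 of [CSB22] is meant to attach the Bayes label with arbitrarily small error. Measuring its output would solve this sampling task. Hence $O_h$ cannot in general be built from polynomially many QAEX calls.

The discrepancy lies in the access model. The estimation theorem of [BS22], on which the construction rests, concerns circuits that can be run for a chosen $x$. Such access is a quantum membership query. Corollary 5 leaves that theorem intact, but rules out its extension to an oracle that only prepares the joint state.

### 5.3 Several Labels per Instance

An *$\ell$-label example* uses the encoding $\beta^{\otimes\ell}$ on $\Theta=[-1,1]$.

**Corollary 6.** *Let $\ell,m\ge1$, and let $k$ be the least integer with $k\ell\ge m$ and $k\ell\equiv m\pmod 2$. For sufficiently small fixed error, preparing an $m$-label example from $\ell$-label examples costs $O(1)$ if $k=1$. Otherwise it costs $\Theta(N^{1-1/k})$ copies, or $\Theta(N^{q_k})$ queries. If $\ell$ is even and $m$ is odd, no such $k$ exists, and error $o(1)$ requires $N^{1-o(1)}$ copies, or $N^{1/2-o(1)}$ queries.*

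A learner thus cannot cheaply manufacture a second label. If the data source supplies one, the guarantee sought in [CSB22] holds, using copies alone.

**Theorem 7.** *Let $\mathcal D$ have uniform marginal and arbitrary binary labels. Given copies of its two-label example, a quantum algorithm outputs in time $\mathrm{poly}(n,t,1/\varepsilon)$, with probability at least $2/3$, a hypothesis $h$ with $\mathrm{err}_{\mathcal D}(h)\le\mathrm{err}_{\mathcal D}(f)+\varepsilon$ for every decision tree $f$ with at most $t$ leaves.*

*Proof sketch.* The amplitude on two equal labels $y$ is proportional to $\mathcal D(y\mid x)$, with no square root. This permits Fourier sampling of any conditional expectation, which is enough for the $\ell_1$-regression approach of [GKK08]. ∎

## 6 Discussion

With uniform marginal and fixed error, approximate degree determines the cost of relabeling a quantum example. Our lower bounds concern the production of examples. They do not by themselves rule out learners that avoid this step.

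Our constants depend on the degree, so the exact cost for inverse-polynomial error remains open. It would also be useful to treat unknown marginals, and to decide whether the query bounds require a large quantum memory.

# Appendix

## A Analysis of Algorithm 1

**Claim A.1 (Padding).** *In the query model, one query prepares $|\psi_{\hat v}\rangle$ unitarily, with $\kappa=1$. In the copy model, one copy yields $|\psi_{\hat v}\rangle$ with probability at least $1/2$, for a value $\kappa\in[d^{-1/2},1]$ determined by $\theta$. This value can be estimated to any fixed accuracy and confidence from $O(1)$ copies.*

*Proof.* In the query model, put a flag qubit in $|+\rangle$. On one branch apply $U$, and on the other apply Hadamard gates to the instance register. The second branch supplies the extra label.

In the copy model, call the extra label $0$ and let $|\mathbf 1\rangle=d^{-1/2}\sum_{a=1}^d|a\rangle$. On the span of the original labels, the map
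$$K=\tfrac1{\sqrt2}\big(I+|{+^n},0\rangle\langle{+^n},\mathbf 1|\big)$$
satisfies $K^\dagger K\preceq I$, so it can be applied by postselection. It yields $|\psi_{\hat v}\rangle$ with $\kappa=\langle{+^n},\mathbf 1|\psi_v\rangle$. Nonnegativity of $v$ gives $\kappa\ge d^{-1/2}$. The success probability is $(1+\kappa^2)/2$, so the observed success frequency estimates $\kappa$. ∎

Let $\Psi(h_1,\dots,h_M)$ be the normalization of
$$\sum_{x_1,\dots,x_M\text{ distinct}}\ \bigotimes_{i=1}^M|x_i\rangle|\hat v(\theta_{x_i})\rangle^{\otimes h_i}.$$

**Claim A.2 (Collisions).** *With probability $\Omega(1)$, Step 1 or Step 2 produces a state $\Psi(h_1,\dots,h_M)$ with known heights, $M=o(N)$, and some $h_i=k$. The cost is $O(N^{1-1/k})$ copies or $O(N^{q_k})$ queries, respectively.*

*Proof.* For $k=1$ this is Claim A.1, so let $k\ge2$.

*Copies.* Put $T=\lceil N^{1-1/k}\rceil$. From $3T$ copies we obtain $T$ padded examples with probability $1-o(1)$. Measure their equality pattern, and erase repeated instance registers with CNOT gates. What remains is exactly $\Psi$, with heights equal to the sizes of the equality classes.

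The pattern is distributed as that of $T$ uniform draws from $X$. Let $Y$ count the values drawn exactly $k$ times. Then
$$\mathbb EY=N\tbinom TkN^{-k}(1-\tfrac1N)^{T-k}\to\tfrac1{k!},\qquad \mathbb E[Y(Y-1)]\le N^2\tbinom Tk^2N^{-2k}\to\tfrac1{(k!)^2}.$$
Hence $\Pr[Y\ge1]\ge\mathbb EY-\frac12\mathbb E[Y(Y-1)]=\Omega(1)$.

*Queries.* Since $M_1=o(\sqrt N)$, the distinctness test passes with probability $1-o(1)$. It leaves $\Psi(1,\dots,1)$.

Suppose the current state is some $\Psi$, and let $J$ index its blocks of height $j-1$. For every tuple of stored instances, a fresh padded example has weight exactly $|J|/N$ on $\{x_i:i\in J\}$. Apply Lemma 1 with the stored instances as controls. This takes $O(\sqrt{N/|J|})$ queries and appends
$$|J|^{-1/2}\sum_{i\in J}|x_i\rangle|\hat v(\theta_{x_i})\rangle .$$
Compute the unique matching index $i$, erase the fresh instance register using $x_i$, and measure $i$. Each outcome multiplies all tuples by the same factor. The result is exactly $\Psi$ with $h_i$ raised to $j$.

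Throughout stage $j$ we have $|J|\ge M_{j-1}-M_j=L_{j-1}$. The stage therefore costs
$$O\big(M_j\sqrt{N/L_{j-1}}\big)=O\big(N^{e_j+(1-e_{j-1})/2}\big)=O(N^{q_k})$$
by (1). The last stage creates one block of height $k$. ∎

**Proof of Theorem 2.** For preparation, choose $P\in\mathcal P_k^{d'}$ with $\max\|u-P\|=\varepsilon_0<\varepsilon$. Then $\|\psi_u-\psi_P\|\le\varepsilon_0$ and $\|\psi_P\|\ge1-\varepsilon_0$.

Consider the block kept from Claim A.2. Given the other instances, it is a uniform superposition over $N-M+1$ instances. Its reduced state thus has fidelity $(N-M+1)/N=1-o(1)$ with $|\psi_{\hat v^{\otimes k}}\rangle$.

A monomial of degree $j\le k$ in $v$ equals $(1+\kappa^2)^{k/2}\kappa^{j-k}$ times a coordinate of $\hat v^{\otimes k}$. So $A_\kappa$ can be chosen continuous, and hence bounded, on $[d^{-1/2},1]$. Step 3 then succeeds with probability $\Omega(1)$.

Take a sufficiently accurate estimate of $\kappa$ and a sufficiently large constant number of trials. For large $N$, the output is within any prescribed constant trace distance of $\psi_P/\|\psi_P\|$, uniformly in $\theta$. Finally,
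$$1-\frac{|\langle\psi_u|\psi_P\rangle|^2}{\|\psi_P\|^2}\le\|\psi_u-\psi_P\|^2\le\varepsilon_0^2,\tag{2}$$
because the left side is the squared distance from $\psi_u$ to the line through $\psi_P$.

For sampling, choose $S_b=\sum_iP_{b,i}^2$ with $P_{b,i}\in\mathcal P_k$ and $\max\|u-\sqrt S\|=\varepsilon_0<\varepsilon$. Run the algorithm with $P=(P_{b,i})_{b,i}$, and measure $x$ and $b$. Here $\|\psi_P\|=\|\psi_{\sqrt S}\|\ge1-\varepsilon_0$, and the ideal output has $F=\langle\psi_u|\psi_{\sqrt S}\rangle/\|\psi_{\sqrt S}\|$. Now (2) applies with $\sqrt S$ in place of $P$.

Both fidelities are uniformly continuous in trace distance, so the slack $\varepsilon-\varepsilon_0$ absorbs the remaining error. ∎

## B Proof of the Lower Bound

### B.1 The Prior and the Degree Counters

**Claim B.1.** *There is a probability measure $\mu$ on $\Theta$ with $\mathbb E_\mu\|u-P\|^2\ge\Delta_{k-1}^2$ for all $P\in\mathcal P_{k-1}^{d'}$. There is also one with $\mathbb E_\mu\|u-\sqrt S\|^2\ge\Gamma_{k-1}^2$ for all $S\in\mathcal S_{k-1}^{d'}$.*

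*Proof.* The probability measures on $\Theta$ form a weakly compact convex set, and both expectations are affine and continuous in $\mu$. The first is convex and continuous in $P$. The second is convex and continuous in $S$, since its integrand is $\sum_b(u_b^2-2u_b\sqrt{S_b}+S_b)$ with $u_b\ge0$. Apply Lemma 2. ∎

Fix the measure for the task at hand, and draw the $\theta_x$ independently from it. Let $\mathcal H$ be complex $L^2(\mu)$. For $0\le j<k$, let $\mathcal H_j\subseteq\mathcal H$ be the complex span of $\mathcal P_j$, and put $\mathcal H_k=\mathcal H$.

Let $E_0$ project onto the constants, and let $E_j$ project onto $\mathcal H_j\cap\mathcal H_{j-1}^\perp$ for $1\le j\le k$. Write $E_{\ge j}=E_j+\dots+E_k$. On $\mathcal H^{\otimes X}$ define the commuting *counters*
$$C_j=\sum_{x\in X}(E_{\ge j})_x ,$$
where the subscript names the tensor factor. Their eigenvalues are nonnegative integers. An operator on a single factor changes these eigenvalues by at most one.

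Multiplication by $g\in\mathcal P_1$ is self-adjoint and maps $\mathcal H_j$ into $\mathcal H_{j+1}$ for $j<k$. Therefore
$$E_i\,g\,E_j=0\quad\text{whenever }|i-j|>1.\tag{3}$$

Defer all measurements of the algorithm. Its state is then a unit vector $\alpha(\theta)$ in a workspace $\mathcal A$. We regard the function $\alpha$ as a unit vector in $\mathcal A\otimes\mathcal H^{\otimes X}$. Initially all counters are zero, and operations independent of $\theta$ commute with them.

For a bounded real vector-valued function $f$, define
$$V_f=\frac1{\sqrt N}\sum_{x,a}|x,a\rangle\otimes(f_a)_x .$$
This operator appends $|\psi_f\rangle$ to the workspace, and $\|V_f\|\le\sup\|f\|$.

In the query model we use the following oracle. Let $|\bot\rangle$ be a basis state of the label and ancilla with the ancilla set to $1$. Put $\xi=(|\bot\rangle-|v\rangle|0\rangle)/\sqrt2$, a unit vector whose coordinates lie in $\mathcal P_1$. The reflection $I-2|\psi_\xi\rangle\langle\psi_\xi|$ maps $|{+^n},\bot\rangle$ to $|\psi_v\rangle|0\rangle$. Let $U$ be a fixed circuit preparing $|{+^n},\bot\rangle$, followed by this reflection.

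Up to fixed gates, a controlled call to $U$ or $U^\dagger$ is then
$$R=I-2VV^\dagger,\qquad V=|1\rangle_{\rm control}\otimes V_\xi,$$
and $V$ is an isometry.

### B.2 Progress per Query

**Claim B.2.** *For $2\le j\le k$, a query on state $\alpha$ changes $\langle C_j\rangle$ by at most $4\sqrt{(3\langle C_{j-1}\rangle_\alpha+1)/N}$.*

*Proof.* Put $W=C_jV-VC_j$, so that $[C_j,R]=-2(WV^\dagger-VW^\dagger)$. The change equals $\langle R\alpha,[C_j,R]\alpha\rangle$. Since $V^\dagger R=-V^\dagger$, its absolute value is at most
$$2\|WV^\dagger\alpha\|+2\|WV^\dagger R\alpha\|=4\|WV^\dagger\alpha\|.\tag{4}$$

Omitting the control qubit, $W=N^{-1/2}\sum_{x,a}|x,a\rangle\otimes(K_a)_x$, where by (3)
$$K_a=[E_{\ge j},\xi_a]=E_j\xi_aE_{j-1}-E_{j-1}\xi_aE_j .$$
Using $\sum_a\xi_a^2=1$, we obtain
$$\sum_aK_a^\dagger K_a=\sum_a\big(E_{j-1}\xi_aE_j\xi_aE_{j-1}+E_j\xi_aE_{j-1}\xi_aE_j\big)\preceq E_{j-1}+E_j .$$
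Summing over $x$ gives
$$W^\dagger W\preceq C_{j-1}/N.\tag{5}$$

Let $\Pi_m$ project onto eigenvalue $m$ of $C_{j-1}$. The contraction $V^\dagger$ changes this eigenvalue by at most one, so $\|\Pi_mV^\dagger\alpha\|^2\le\sum_{|i-m|\le1}\|\Pi_i\alpha\|^2$. Multiplying by $m$ and summing gives
$$\langle V^\dagger\alpha,C_{j-1}V^\dagger\alpha\rangle\le3\langle C_{j-1}\rangle_\alpha+1.\tag{6}$$
Combine (4), (5) and (6). ∎

**Claim B.3.** *Let $0<\delta\le1/8$. Suppose an algorithm uses $T\le\delta N^{1-1/k}$ copies, or $T\le\delta N^{q_k}$ queries. Its final state can be written as $\alpha=\alpha'+\alpha''$, where $\|\alpha'\|\le1$, $\|\alpha''\|^2\le8\delta$, and $\alpha'$ is supported on $C_k=0$ and $C_1\le2T$.*

*Proof.* In the copy model, split $|\psi_v\rangle^{\otimes T}$ according to whether some instance occurs at least $k$ times. The part where this happens has squared norm at most $\binom TkN^{1-k}\le\delta$. In the other part, each amplitude depends on at most $T$ of the $\theta_x$ and has degree below $k$ in each $v(\theta_x)$. The algorithm's operations preserve these properties of the counters.

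In the query model, each query raises $C_1$ by at most two, so the state is always supported on $C_1\le2T$. We show by induction on $j$ that $\langle C_j\rangle\le8\delta N^{e_j}$ at all times. The case $j=1$ holds because $e_1=q_k$.

If the bound holds for $j-1$, then $3\langle C_{j-1}\rangle+1\le4N^{e_{j-1}}$. Claim B.2 and (1) give
$$\langle C_j\rangle\le8TN^{(e_{j-1}-1)/2}\le8\delta N^{e_j}.$$
In particular $\langle C_k\rangle\le8\delta$. Let $\alpha'$ be the projection of $\alpha$ onto $C_k=0$, and apply Markov's inequality. ∎

### B.3 Proof of Theorem 3

Take an algorithm as in Claim B.3. A subscript $x,b$ denotes the component of a state whose output registers equal $(x,b)$.

**Preparation.** The fidelity averaged over $\theta$ is $\|V_u^\dagger\alpha\|^2$. Write $u=P+r$, where $P\in\mathcal P_{k-1}^{d'}$ represents the coordinatewise orthogonal projection of $u$ onto $\mathcal H_{k-1}$. Put $B=\max_\phi\|r(\phi)\|$, which does not depend on $N$ or $\delta$.

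Claim B.1 gives $\mathbb E_\mu\|P\|^2\le1-\Delta_{k-1}^2$. Since every $\alpha(\theta)$ is a unit vector,
$$\|V_P^\dagger\alpha\|^2\le\mathbb E_\theta\|\psi_P\|^2\le1-\Delta_{k-1}^2 .\tag{7}$$

Next, $V_r^\dagger\alpha'=N^{-1/2}\sum_xg_x$, where $g_x(\theta)=\sum_br_b(\theta_x)\alpha'_{x,b}(\theta)$. These vectors have three properties.

1. By Cauchy–Schwarz, $\sum_x\|g_x\|^2\le B^2$.
2. Each $g_x$ is supported on $C_1\le2T+1$, because multiplication by $r_b(\theta_x)$ acts on one factor.
3. $(E_0)_xg_x=0$. Indeed, $\alpha'$ lies in $\mathcal H_{k-1}$ in factor $x$, and $r_b\perp\mathcal H_{k-1}$, so $g_x$ averages to zero over $\theta_x$.

For $Z\subseteq X$, let $\Pi_Z$ apply $E_{\ge1}$ to the factors in $Z$ and $E_0$ to the others. These mutually orthogonal projectors sum to the identity; this is the Efron–Stein decomposition. By properties 2 and 3, $\Pi_Zg_x=0$ unless $x\in Z$ and $|Z|\le2T+1$. Hence
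$$\Big\|\sum_xg_x\Big\|^2=\sum_{|Z|\le2T+1}\Big\|\sum_{x\in Z}\Pi_Zg_x\Big\|^2\le(2T+1)\sum_x\|g_x\|^2\le(2T+1)B^2 .$$

Together with (7) and $\|V_r^\dagger\alpha''\|\le B\sqrt{8\delta}$, this gives
$$\|V_u^\dagger\alpha\|\le\sqrt{1-\Delta_{k-1}^2}+B\sqrt{8\delta}+B\sqrt{(2T+1)/N}.$$
Since $T=o(N)$ and $\varepsilon<\Delta_{k-1}$, the right side is below $\sqrt{1-\varepsilon^2}$ for a small constant $\delta$ and large $N$. So the algorithm has error above $\varepsilon$ on some $\theta$.

**Sampling.** Here $\sqrt{\pi(x,b)}=\|\alpha_{x,b}(\theta)\|$. Define
$$S_b(\phi)=\sum_x\mathbb E\big[\|\alpha'_{x,b}(\theta)\|^2\ \big|\ \theta_x=\phi\big].$$
Expand $\alpha'_{x,b}$ in an orthonormal basis of the workspace and of the copies of $\mathcal H_{k-1}$ other than the one at $x$. There are finitely many coefficients, each in $\mathcal H_{k-1}$. Separating their real and imaginary parts shows that $S_b$ is represented by an element of $\mathcal S_{k-1}$. Moreover, $\mathbb E_\mu\sum_bS_b=\|\alpha'\|^2\le1$.

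Put $\lambda=\mathbb E_\mu\langle u,\sqrt S\rangle$. Applying Claim B.1 to $\lambda^2S$ gives
$$\Gamma_{k-1}^2\le\mathbb E_\mu\|u-\lambda\sqrt S\|^2\le1-\lambda^2 .$$
Cauchy–Schwarz gives $N^{-1/2}\sum_x\mathbb E\big[\|\alpha'_{x,b}(\theta)\|\ \big|\ \theta_x=\phi\big]\le\sqrt{S_b(\phi)}$. So $\alpha'$ contributes at most $\lambda$ to $\mathbb E_\theta F$. By Cauchy–Schwarz again, $\alpha''$ contributes at most $\|\alpha''\|$. Thus
$$\mathbb E_\theta F\le\sqrt{1-\Gamma_{k-1}^2}+\sqrt{8\delta},$$
which is below $\sqrt{1-\varepsilon^2}$ for small $\delta$. ∎

## C Proofs of the Corollaries

Write $\phi=\sin2s$ with $|s|\le\pi/4$. Then $\beta=(\cos s+\sin s,\ \cos s-\sin s)/\sqrt2$. For $v=\beta$, the space $\mathcal P_k$ consists of the real trigonometric polynomials in $s$ of degree at most $k$. We use a standard growth estimate.

**Claim C.1.** *For a closed interval $J\subseteq[-\pi/4,\pi/4]$ of positive length and a compact set $K\subset\mathbb C$, there is a constant $A$ such that $\max_K|Q|\le A^k\max_J|Q|$ for all $k\ge1$ and all trigonometric polynomials $Q$ of degree at most $k$.*

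*Proof.* The function $e^{iks}Q(s)$ is a polynomial of degree at most $2k$ in $e^{is}$. Interpolate it at $2k+1$ equally spaced points $s_j\in J$. These satisfy $|e^{is_j}-e^{is_l}|=\Omega(|j-l|/k)$. On $K$, the $j$th Lagrange basis polynomial is therefore bounded by $O(k)^{2k}/(j!\,(2k-j)!)=2^{O(k)}$. ∎

**Proof of Corollary 4.** The probability of each new label is a nonconstant affine function of $\phi$. If it vanishes at an endpoint, its square root is a multiple of a coordinate of $\beta$. Otherwise it has the form $g=c(1+\omega\phi)$ with $c>0$ and $0<|\omega|<1$. At least one label is of the second kind, because the weights are not both $1$.

Truncating the binomial series of $\sqrt g$ at degree $m$ leaves error $O(|\omega|^m)$. Since $\phi^m\in\mathcal P_{2m}$, we have $\Delta_k\le2^{-\Omega(k)}$.

For the lower bound, $g(s)=c(1+\omega\sin2s)$ has a complex zero. This zero is simple, because $\cos^22s=1-\omega^{-2}\ne0$ there. Let $K$ be a small circle around it, with no other zero on or inside $K$.

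Suppose $P\in\mathcal P_k$ and $|P-\sqrt g|\le\eta\le1$ on $[-\pi/4,\pi/4]$. Then $|P^2-g|\le3\eta$ there, so $|P^2-g|\le3\eta A^{2k}$ on $K$. If this bound were below $\min_K|g|$, Rouché's theorem would give $P^2$ exactly one zero inside $K$, counted with multiplicity. That is impossible for the square of an entire function. So $\Delta_k>0$ and $\Delta_k\ge2^{-O(k)}$.

For small $\varepsilon$ there are thus $k_1,k_2=\Theta(\log(1/\varepsilon))$ with $\Delta_{k_2}<\varepsilon<\Delta_{k_1-1}$. Apply Theorems 2 and 3, and use $1/2-q_k=\Theta(2^{-k})$. ∎

**Proof of Corollary 5.** Let $S_\pm(\phi)$ be the probability that the majority of $k$ independent labels is $\pm1$, with ties going to $+1$. Each is a sum of squares of degree-$k$ monomials in $\beta$. By Hoeffding's inequality, the majority differs from $\operatorname{sign}\phi$ with probability at most $e^{-\gamma^2k/2}$. Hence $\Gamma_k^2\le2e^{-\gamma^2k/2}$.

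Conversely, suppose $S\in\mathcal S_k^2$ has error $\eta\le1/2$. Then $S_+\le\eta^2$ on $[-1,-\gamma]$, while $S_+(1)\ge1/4$. Claim C.1 gives $\eta^2A^{2k}\ge1/4$. The costs follow as in Corollary 4. ∎

**Proof of Corollary 6.** The monomials of degree exactly $h$ in $\beta$ span the trigonometric polynomials with frequencies $\nu$ satisfying $|\nu|\le h$ and $\nu\equiv h\pmod2$. For $v=\beta^{\otimes\ell}$, the space $\mathcal P_j$ is the sum of these spaces over $h=0,\ell,\dots,j\ell$. The coordinates of the target span the space with $h=m$.

Distinct frequencies are linearly independent on an interval, and $\mathcal P_j$ is finite-dimensional and hence closed. So $\Delta_j=0$ exactly when some $i\le j$ has $i\ell\ge m$ and $i\ell\equiv m\pmod2$. If the least such integer $k$ exists, then $\Delta_k=0<\Delta_{k-1}$ and Theorem 1 applies. Otherwise Theorem 3 applies to error $o(1)$ for every fixed $k$. ∎

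## D Learning Decision Trees from Two Labels

Let $\chi_S$ be the parity on $S\subseteq[n]$. Write $\langle G,H\rangle=\mathbb E_x[G(x)H(x)]$ and $\hat G(S)=\langle G,\chi_S\rangle$.

**Claim D.1.** *Let $g:X\times\{\pm1\}\to[-1,1]$ be known and efficiently computable, and put $G(x)=\mathbb E[g(x,y)\mid x]$. From two-label examples one can find, in time $\mathrm{poly}(n,1/\tau,\log(1/\delta))$ and with probability at least $1-\delta$, a signed parity $\chi$ with $\langle G,\chi\rangle\le-\max_S|\hat G(S)|+2\tau$.*

*Proof.* The amplitude of $|x,y,y\rangle$ is $\mathcal D(y\mid x)/\sqrt N$. Controlled on $x$, apply the contraction $2^{-1/2}\sum_yg(x,y)\langle y,y|$ by postselection. The unnormalized result is $(2N)^{-1/2}\sum_xG(x)|x\rangle$. After Hadamard gates and a measurement, a trial returns $S$ with probability $\hat G(S)^2/2$.

If the largest coefficient has magnitude at least $\tau$, its index appears within $O(\tau^{-2}\log(2/\delta))$ trials, with probability at least $1-\delta/2$. Estimate $\hat G(S)=\mathbb E[g(x,y)\chi_S(x)]$ to within $\tau$ from measured examples, for $S=\emptyset$ and for every observed $S$. Return the signed parity with the least estimated correlation. If instead all coefficients have magnitude below $\tau$, every signed parity meets the bound. ∎

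**Proof of Theorem 7.** We run the Frank–Wolfe method on a smoothed absolute loss. Put $\sigma(z)=z^2/(2\varepsilon)$ for $|z|\le\varepsilon$, and $\sigma(z)=|z|-\varepsilon/2$ otherwise. This function is convex, its derivative is bounded by $1$ and is $(1/\varepsilon)$-Lipschitz, and $|z|-\varepsilon/2\le\sigma(z)\le|z|$.

Let $\mathcal L(H)=\mathbb E\,\sigma(H(x)-y)$, and let $f$ be an optimal tree. By [KM93], a tree with at most $t$ leaves has $\sum_S|\hat f(S)|\le t$.

Start from $H=0$. In each round, apply Claim D.1 to $g(x,y)=\sigma'(H(x)-y)$ with $\tau=\varepsilon/(2t)$. The resulting signed parity satisfies $\langle G,t\chi\rangle\le\langle G,f\rangle+\varepsilon$. Replace $H$ by
$$H'=H+\lambda(t\chi-H),\qquad\lambda=\varepsilon^2/(2t^2).$$
Throughout, $|H|\le t$. Smoothness and then convexity give
$$\mathcal L(H')\le\mathcal L(H)+\lambda\langle G,t\chi-H\rangle+\frac{2\lambda^2t^2}{\varepsilon}\le\mathcal L(H)+\lambda\big(\mathcal L(f)-\mathcal L(H)\big)+2\lambda\varepsilon .$$

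The initial gap $\mathcal L(0)-\mathcal L(f)$ is at most $1$. After $\lceil\lambda^{-1}\ln(1/\varepsilon)\rceil$ rounds it is at most $3\varepsilon$. Therefore
$$\mathbb E|H(x)-y|\le2\,\mathrm{err}_{\mathcal D}(f)+4\varepsilon .$$

We round as in [KKMS08]. For $z$ uniform in $[-1,1]$, the prediction $\operatorname{sign}(H(x)-z)$ differs from $y$ with probability at most $|H(x)-y|/2$. So some threshold has error at most $\mathrm{err}_{\mathcal D}(f)+2\varepsilon$. Thresholds have VC dimension one, and the best threshold on $O(1/\varepsilon^2)$ fresh examples loses at most a further $\varepsilon$, with probability at least $5/6$.

Choose $\delta$ so that all rounds succeed together with probability at least $5/6$, and replace $\varepsilon$ by $\varepsilon/3$. Each $H$ is a combination of polynomially many parities, so the total time is $\mathrm{poly}(n,t,1/\varepsilon)$. ∎
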